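\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BUND}{\mathrm{BUND}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Bundling Many Independent Goods under Mean--MAD Information:\\ Sharp Revenue Asymptotics, a Minimax Gap, and Random Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
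\maketitle

\begin{abstract}
A seller offers $m$ goods to one additive buyer and knows only that the valuations are independent and nonnegative, each with mean $\mu$ and mean absolute deviation $d\in(0,2\mu)$. Van Eck, Kleer and van Leeuwaarden showed that the best revenue guarantee per good tends to $\mu-d/2$, and that a deterministic bundle price attains this limit. We strengthen their result in three ways. First, we determine the total maximin revenue over all truthful mechanisms up to $O(m^{1/4}\log^{3/2}m)$, and give a bundle price that is optimal to this precision. Second, we show that the minimax revenue exceeds the maximin revenue by $(\sigma+o(1))\sqrt{m/\log m}\,\log\log m$, where $\sigma^2=(\mu-d/2)d/2$. This proves, for all sufficiently large $m$, their conjecture that the two values differ. Third, we find the limiting optimal competitive ratio and absolute regret over all truthful mechanisms, which they left open. For both objectives a random bundle price is asymptotically optimal and a deterministic one is not.
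\end{abstract}

\section{Introduction}
A seller with a large catalog can average out a buyer's tastes by offering everything at one price. If the valuations are independent draws from a fixed known distribution, such a bundle collects almost the entire surplus as the catalog grows \citep{BB99}. A seller who knows only a few statistics of a possibly heavy-tailed distribution is in a weaker position, since part of the mean may be carried by valuations that almost never occur.

\citet{EKL25} quantified this effect for one additive buyer and $m$ independent goods, each with mean $\mu$ and mean absolute deviation (MAD) $d$. They proved that the maximin revenue, where the seller moves first, and the minimax revenue, where Nature moves first, both equal $m(\mu-d/2)+o(m)$. Their bundle price guarantees $m(\mu-d/2)-O(m^{4/5})$. They also showed that this price is asymptotically the best deterministic bundle price for the competitive ratio and for absolute regret. They asked for rates of convergence, conjectured that the maximin and minimax values differ when there are several goods, and asked whether other mechanisms can improve the ratio or the regret. We work in their model, with $0<d<2\mu$ fixed and $m\to\infty$, and write $\sigma^2=(\mu-d/2)d/2$.

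Our first contribution determines the maximin revenue up to $O(m^{1/4}\log^{3/2}m)$. It equals $m(\mu-d/2)$ minus an explicit loss $L_m\sim\sigma\sqrt{m\log m}$, and one deterministic bundle price attains it to this precision. Lotteries and elaborate menus thus add far less than $\sqrt m$ to the seller's guarantee.

Our second contribution is an expansion of the minimax revenue. Its first two terms are those of the maximin revenue, but it has an additional term $\sigma\sqrt{m/\log m}\,\log\log m$. Hence the conjectured gap exists for all sufficiently large $m$, and we obtain its asymptotic size.

Our third contribution characterizes the nonnegative, continuous, nondecreasing convex functions of the full-information revenue that a seller can guarantee in the limit. A single integral inequality decides this, and a random bundle price always suffices. Constant functions give back the limit $\mu-d/2$. Other choices give the optimal ratio and regret over all truthful mechanisms, and both are strictly better than under deterministic bundling. For example, at $d=\mu$ the ratio rises from $1/2$ to $1/(1+\log2)\approx0.59$. It also follows that no sequence of mechanisms is asymptotically optimal for two of the three objectives.

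The technical difficulty is that product distributions do not form a convex set, so no single distribution needs to certify the optimality of a robust mechanism. Our upper bounds for the robust seller therefore use mixtures of product distributions, chosen so that the incentive constraints become one-dimensional. For the ratio and the regret we also need to bound the optimal full-information revenue in terms of the law of the bundle value alone. We do this with a martingale decomposition and with exponential tilting.

\subsection{Further related work}
The closest work is \citet{EKL25}. We now describe the other results and ideas on which we build.

\medskip\noindent\textit{Several goods with full information.}
\citet{Arm99} studies two-part tariffs for many goods, and such a tariff is part of our minimax mechanism. \citet{HN17} compare simple and optimal mechanisms; we use one of their bounds. Splitting valuations into a bounded part and a tail is familiar from \citet{LY13} and \citet{BILW14}. For i.i.d.\ two-point valuations, \citet{CMPY18} prove that item prices with a discounted grand bundle are optimal, and \citet{LLW26} treat several buyers. Inequality \eqref{eq:twopoint} below is the revenue bound behind that single-buyer result.

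\medskip\noindent\textit{Several goods with partial information.}
When the marginals are known and the correlation is not, separate sales are maximin optimal \citep{Car17}. Random bundle prices are robustly optimal in the models of \citet{CZ21} and \citet{DR21}, where Nature can correlate the buyer's values or posterior values. \citet{GPT23} bound the robust competitive ratio under mean--variance information.

\medskip\noindent\textit{One good with partial information.}
For one good and a convex ambiguity set, the maximin and minimax values agree \citep{CHW24}. \citet{EKL26} reduce single-good mean--MAD pricing to a mean--support problem by truncating at $\mu$. Lemma~\ref{lem:hide} is a multi-good counterpart of one direction of this reduction. Optimal random prices for a valuation in a known interval go back to \citet{BS08} for regret and \citet{EM10} for the ratio; see also \citet[Corollary~1]{ABB23}. For $d\le\mu$ our optimal price distributions are these classical ones on $[\mu-d/2,\mu]$. What is new there is their optimality among all mechanisms for many goods. The conflict between the three objectives for one good is studied by \citet{ABB24}.

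\subsection{Outline}
Section~\ref{sec:model} sets up the model and two tools. Section~\ref{sec:main} states the three theorems, which are proved in Sections~\ref{sec:maximin}, \ref{sec:minimax} and~\ref{sec:random}. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Model and preliminaries}\label{sec:model}
Throughout, $0<d<2\mu$, logarithms are natural, and
\[
a=\mu-\frac d2,\qquad b=\frac d2,\qquad \sigma=\sqrt{ab},\qquad \Lambda=\log m .
\]
The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $x\wedge y=\min\{x,y\}$. Unless stated otherwise, asymptotics refer to $m\to\infty$ and implied constants depend only on $\mu$ and $d$.

\subsection{Mechanism design}
A mechanism $A=(z,\pi)$ consists of Borel maps $z:\mathbb R_{\ge0}^m\to[0,1]^m$ and $\pi:\mathbb R_{\ge0}^m\to\mathbb R_{\ge0}$, giving the allocation probabilities and the payment. Put $u(v)=\langle z(v),v\rangle-\pi(v)$. The mechanism is \emph{truthful} if it is individually rational and incentive compatible, that is,
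\begin{equation}\label{eq:IC}
u(v)\ge0\quad\text{and}\quad u(w)\ge u(v)+\langle z(v),w-v\rangle\qquad\text{for all }v,w .
\end{equation}
Let $\cA_m$ be the set of truthful mechanisms. By \eqref{eq:IC}, $u$ is convex with subgradient $z$. Hence $z_i$ is nondecreasing in $v_i$, and
\begin{equation}\label{eq:envelope}
u(y,v_{-i})=u(0,v_{-i})+\int_0^y z_i(x,v_{-i})\,dx .
\end{equation}
A \emph{bundling} mechanism offers all goods at one price, and the buyer accepts if $\sum_iv_i$ is at least that price. In \emph{random bundling} the price is drawn independently of $v$; the value $\infty$ means no sale. These mechanisms are truthful.

\subsection{Distributionally robust framework}
Let $\cP(\mu,d)$ be the set of distributions on $[0,\infty)$ with $\E X=\mu$ and $\E|X-\mu|=d$. Equivalently,
\begin{equation}\label{eq:moments}
\E[X\wedge\mu]=a\qquad\text{and}\qquad\E(X-\mu)^+=b .
\end{equation}
Nature chooses the law $\PP$ of $X=(X_1,\dots,X_m)$ from a set $\cM_m$. In the \emph{independent model}, $\cM_m$ consists of all products of $m$ members of $\cP(\mu,d)$. In the \emph{i.i.d.\ model}, the factors must also be equal. We write $\REV(A,\PP)=\E\pi(X)$ and
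\[
S=\sum_{i=1}^mX_i,\qquad \BUND(p,\PP)=p\,\PP(S\ge p),\qquad \OPT(\PP)=\sup_{A\in\cA_m}\REV(A,\PP).
\]
The total maximin and minimax revenues are
\[
\underline V_m=\sup_{A\in\cA_m}\inf_{\PP\in\cM_m}\REV(A,\PP),\qquad
\overline V_m=\inf_{\PP\in\cM_m}\OPT(\PP).
\]
Surplus that the seller does not collect either goes to the buyer or is wasted:
\begin{equation}\label{eq:loss}
\E S-\REV(A,\PP)=\E u(X)+I,\qquad I=\sum_{i=1}^m\E\big[X_i(1-z_i(X))\big].
\end{equation}

\subsection{Two tools}\label{sec:tools}
All our results are invariant under a change of monetary unit. In this subsection and in Sections~\ref{sec:maximin}--\ref{sec:random} we therefore take $\mu=1$, so that $a+b=1$.

We use Cram\'er's moderate deviation theorem in the following form, due to \citet{Fel43}. There are absolute constants $B_0$ and $C_0$ such that, if $T$ is a sum of independent $[0,1]$-valued variables with standard deviation $B\ge B_0$, then
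\begin{equation}\label{eq:feller}
\left|\frac{\PP(T\le\E T-xB)}{\bar\Phi(x)}-1\right|\le C_0\,\frac{1+x^3}{B}\qquad\text{for }0<x\le B^{1/3}.
\end{equation}
We also use the standard bounds $x\le\varphi(x)/\bar\Phi(x)\le1+x$ for $x\ge0$.

\begin{lemma}\label{lem:tail}
Let $T$ be a sum of $m$ independent $[0,1]$-valued variables with $\Var(T)\le s^2m$, where $s\ge\sigma/2$. Uniformly for $\frac12\sqrt\Lambda\le x\le2\sqrt\Lambda$,
\[
\PP\big(T\le\E T-xs\sqrt m\big)\le\bar\Phi(x)\big(1+O(\Lambda^{3/2}/\sqrt m)\big).
\]
\end{lemma}
\begin{proof}
If $\Var(T)\ge s^2m/2$, apply \eqref{eq:feller}. Otherwise Bernstein's inequality bounds the probability by
\[
\exp\left(-\frac{x^2s^2m}{s^2m+\frac23xs\sqrt m}\right)=e^{-(1-o(1))x^2},
\]
which is at most $\bar\Phi(x)$ for large $m$.
\end{proof}

The second tool lets Nature supply the upper tail in \eqref{eq:moments} without giving the seller any appreciable revenue. As in \citet{EKL25}, the tail is spread over many scales. For $\delta\in(0,1)$ put $H=e^{b/(a\delta)}$, and let $D_\delta$ be the equal-revenue distribution with
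\begin{equation}\label{eq:ER}
D_\delta(X>x)=\begin{cases}a,&0\le x<1,\\ a/x,&1\le x<H,\\ 0,&x\ge H.\end{cases}
\end{equation}

\begin{lemma}\label{lem:hide}
Let $F$ be a distribution on $[0,1]$ with mean $a$, and let $P_\delta=(1-\delta)F+\delta D_\delta$. Then $P_\delta\in\cP(1,d)$. Moreover, there is an absolute constant $C$ such that, for all $m\ge2$ and $A\in\cA_m$,
\[
\REV(A,P_\delta^m)\le\REV(A,F^m)+C\delta m^2\log^2m .
\]
\end{lemma}
\begin{proof}
Under $D_\delta$ we have $\E[X\wedge1]=a$ and $\E(X-1)^+=a\log H=b/\delta$, so $P_\delta$ satisfies \eqref{eq:moments}. The law $P_\delta^m$ is a mixture of products of copies of $F$ and $D_\delta$, in which the products other than $F^m$ have total weight at most $m\delta$. \citet{HN17} prove that, for $m\ge2$ independent goods,
\[
\OPT\le C\log^2m\sum_{i=1}^m\sup_{p\ge0}p\,\PP(X_i\ge p).
\]
For both $F$ and $D_\delta$ the supremum is at most $a<1$. The claim follows because payments are nonnegative.
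\end{proof}

Since $\delta$ can tend to zero with $m$ fixed, we may let Nature play any such $F^m$ when bounding $\underline V_m$ or $\overline V_m$ from above, in either model.

\section{Main results}\label{sec:main}
We first treat expected revenue, and then the objectives that involve the full-information benchmark.

\subsection{Sharp revenue asymptotics}
Define
\[
L_m=\min_{x\ge0}\big\{\sigma\sqrt m\,x+ma\,\bar\Phi(x)\big\}.
\]
For large $m$ the minimizer is the positive solution $x_m$ of $\varphi(x_m)=\sqrt{b/(am)}$. Thus $x_m^2=\Lambda+O(1)$ and
\begin{equation}\label{eq:Lm}
L_m=\sigma\sqrt m\left(x_m+\frac{\bar\Phi(x_m)}{\varphi(x_m)}\right)=\sigma\sqrt{m\Lambda}+O\big(\sqrt{m/\Lambda}\big).
\end{equation}

\begin{theorem}[Sharp Maximin Theorem]\label{thm:maximin}
Let $0<d<2\mu$ and $p_m=ma-x_m\sigma\sqrt m$. In both models,
\[
ma-L_m-O(\log m)\le\inf_{\PP\in\cM_m}\BUND(p_m,\PP)\le\underline V_m\le ma-L_m+O\big(m^{1/4}\log^{3/2}m\big).
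\]
\end{theorem}

For the upper bound, Nature makes each good worth $a/q$ with probability $q$ and worthless otherwise. A seller who knew $q$ would collect all of $ma$ by selling separately. Nature therefore draws $q$ from a short interval. Even after learning which goods the buyer likes, the seller then faces a nearly normal bundle value with standard deviation about $\sigma\sqrt m$, and loses about $L_m$.

\begin{theorem}[Minimax Gap Theorem]\label{thm:minimax}
Let $0<d<2\mu$. In both models,
\[
\overline V_m=ma-\sigma\sqrt{m\log m}+\sigma\sqrt{\frac m{\log m}}\,\big(\log\log m+O(\log\log\log m)\big).
\]
Consequently,
\[
\overline V_m-\underline V_m=(\sigma+o(1))\sqrt{\frac m{\log m}}\,\log\log m ,
\]
and $\underline V_m<\overline V_m$ for all sufficiently large $m$.
\end{theorem}

The gap has a simple source. If the variance of $\sum_i(X_i\wedge\mu)$ is noticeably below its maximum $m\sigma^2$, an informed seller can raise the bundle price. If it is nearly maximal, most truncated values are close to $0$ or to $\mu$. A two-part tariff then recovers most of the payment from a buyer who declines the bundle, and again the bundle price can be raised.

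\subsection{Optimality of random bundling}
Call $G:[0,\mu]\to[0,\infty)$ a \emph{target} if it is continuous, nondecreasing and convex. For $A\in\cA_m$ put
\[
\Delta_m(A,G)=\inf_{\PP\in\cM_m}\left\{\frac{\REV(A,\PP)}m-G\left(\frac{\OPT(\PP)}m\right)\right\}.
\]
For the targets $r$, $cx$ and $(x-\rho)^+$, the inequality $\Delta_m(A,G)\ge0$ says that $A$ has, respectively, revenue at least $r$ per good, competitive ratio at least $c$, and regret at most $\rho$ per good. A maximum of targets is a target, so simultaneous requirements are covered too. Define $h:[0,\mu]\to[0,\mu]$ by
\[
h(s)=\begin{cases}
s,&d\le\mu,\text{ either model},\\
\mu-\frac ab(\mu-s),&d>\mu,\text{ independent model},\\
\max\{s,b\},&d>\mu,\text{ i.i.d.\ model},
\end{cases}
\]
and let
\begin{equation}\label{eq:Gamma}
\Gamma(G)=\frac{G(\mu)}\mu+\int_a^\mu\frac{G(h(s))}{s^2}\,ds=\frac{G(h(a))}a+\int_a^\mu\frac{dG(h(s))}{s}.
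\end{equation}

\begin{theorem}[Random Bundling Theorem]\label{thm:random}
Let $0<d<2\mu$, fix either model, and let $G$ be a target.
\begin{enumerate}
\item[(i)] Suppose $\Gamma(G)\le1$. Let $\xi$ have an atom of mass $G(h(a))/a$ at $a$, law $dG(h(s))/s$ on $(a,\mu]$, and its remaining mass at $\infty$. Then bundling at the random price $(1-m^{-1/3})m\xi$ is a mechanism $A_m$ with $\liminf_{m}\Delta_m(A_m,G)\ge0$.
\item[(ii)] If $\Gamma(G)>1$, then $\limsup_{m}\sup_{A\in\cA_m}\Delta_m(A,G)<0$.
\end{enumerate}
\end{theorem}

Informally, Nature can make the bundle value per good concentrate at any $s\in[a,\mu]$, and place the missing mean in very rare, very high valuations. An informed seller can sell to these rare valuations and a robust seller cannot. This is why $h(s)$ can exceed $s$ when $d>\mu$. A constant target has $\Gamma(r)=r/a$, so the theorem contains the maximin limit $a$ of \citet{EKL25}. For the other two objectives, let $\gamma$ be the value of $\Gamma$ at $G(x)=x$:
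\[
\gamma=\begin{cases}
1+\log(\mu/a),&d\le\mu,\text{ either model},\\
b/a+(a/b)\log(\mu/a),&d>\mu,\text{ independent model},\\
b/a+\log(\mu/b),&d>\mu,\text{ i.i.d.\ model}.
\end{cases}
\]

\begin{corollary}\label{cor:ratio}
Let $0<d<2\mu$. In either model,
\begin{align*}
\lim_{m\to\infty}\sup_{A\in\cA_m}\inf_{\PP\in\cM_m}\frac{\REV(A,\PP)}{\OPT(\PP)}&=\frac1\gamma,\\
\lim_{m\to\infty}\inf_{A\in\cA_m}\sup_{\PP\in\cM_m}\frac{\OPT(\PP)-\REV(A,\PP)}m&=a(\gamma-1).
\end{align*}
Each limit is attained by random bundling, and $1/\gamma>1-d/(2\mu)$ and $a(\gamma-1)<d/2$. No sequence of truthful mechanisms attains the optimal limit for two of the three objectives revenue, ratio and regret.
\end{corollary}

The values $1-d/(2\mu)$ and $d/2$ are the optimal limits for deterministic bundling \citep{EKL25}. So the agreement of the three objectives within that class does not extend to all truthful mechanisms. Note also that knowing the goods to be identically distributed improves the limiting ratio and regret exactly when $d>\mu$, since in that case the two functions $h$ are strictly ordered on $(a,\mu)$.

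\section{Proof of the Sharp Maximin Theorem}\label{sec:maximin}
Recall that $\mu=1$ from now on. In this section and the next, $m$ is sufficiently large.

\subsection{The bundle price}
Under any $\PP\in\cM_m$, the variables $Y_i=X_i\wedge1$ are independent, lie in $[0,1]$ and have mean $a$. Their variances are therefore at most $a(1-a)=\sigma^2$. Since $S\ge\sum_iY_i$, Lemma~\ref{lem:tail} gives
\[
\BUND(p_m,\PP)\ge p_m-ma\,\bar\Phi(x_m)\big(1+O(\Lambda^{3/2}/\sqrt m)\big)=ma-L_m-O(\Lambda),
\]
where we used $ma\,\bar\Phi(x_m)=O(\sqrt{m/\Lambda})$.

\subsection{An upper bound for all mechanisms}
Let $\eta=m^{-1/4}$ and $J=[a,a+\eta]$. For $q\in J$, let $F_q$ put mass $q$ on $a/q\le1$ and mass $1-q$ on $0$. By Lemma~\ref{lem:hide} and \eqref{eq:Lm}, it suffices to prove that every $A\in\cA_m$ satisfies
\begin{equation}\label{eq:avg}
ma-\frac1\eta\int_J\REV(A,F_q^m)\,dq\ge\big(1-O(\eta\Lambda)\big)L_m .
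\end{equation}
Write $\one_K$ for the indicator vector of $K\subseteq\{1,\dots,m\}$. The left side of \eqref{eq:avg} equals
\begin{equation}\label{eq:sumK}
\frac1\eta\sum_K\int_Jq^{|K|}(1-q)^{m-|K|}\left(\frac{|K|a}q-\pi\Big(\frac aq\one_K\Big)\right)dq,
\end{equation}
and every term is nonnegative by individual rationality.

Call an integer $k$ \emph{central} if $a+\Lambda/\sqrt m\le k/m\le a+\eta-\Lambda/\sqrt m$. There are $\eta(m+1)(1-O(\eta\Lambda))$ central integers. For such $k$, let $Q_k$ have the beta density $(m+1)\binom mkq^k(1-q)^{m-k}$ on $[0,1]$, and put
\[
Z_k=\frac{ka}{Q_k}\,\one\{Q_k\in J\}.
\]
If $|K|=k$, the restriction of $A$ to the types $(w/k)\one_K$, $w\ge0$, is a truthful mechanism for one good of value $w$, with allocation probability $k^{-1}\sum_{i\in K}z_i$. For one good a posted price is optimal \citep{Mye81,RZ83}, so
\[
\E\,\pi\big((Z_k/k)\one_K\big)\le\sup_{p\ge0}p\,\PP(Z_k\ge p).
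\]
Hence \eqref{eq:sumK} is at least
\begin{equation}\label{eq:central}
\frac1{\eta(m+1)}\sum_{k\text{ central}}\Big(\E Z_k-\sup_{p\ge0}p\,\PP(Z_k\ge p)\Big).
\end{equation}

Fix a central $k$. We have $\E Z_k=(m+1)a\,\PP(Q'\in J)$, where $Q'$ has density $k\binom mkq^{k-1}(1-q)^{m-k}$. This is the law of the $k$th smallest of $m$ uniform variables, so $\PP(Q'\le q)=\PP(\Bin(m,q)\ge k)$. Hoeffding's inequality gives $\PP(Q'\notin J)\le2e^{-2\Lambda^2}$, and therefore $\E Z_k\ge ma$.

Next consider a price $p=ma-x\sigma\sqrt m$ with $0\le x\le2\sqrt\Lambda$, and put $q=ka/p=a+O(\eta)$. Since $Q_k$ is distributed as the $(k+1)$th smallest of $m+1$ uniform variables,
\[
\PP(Z_k<p)\ge\PP(Q_k>q)=\PP\big(\Bin(m+1,q)\le k\big).
\]
The standardized deviation in the last probability is positive and equals
\[
x'=\frac{(m+1)q-k}{\sqrt{(m+1)q(1-q)}}=\frac{q\,(1+x\sigma\sqrt m/a)}{\sqrt{(m+1)q(1-q)}}=x+O\big(\eta(1+x)\big).
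\]
The bound on $\varphi/\bar\Phi$ yields $\bar\Phi(x')=\bar\Phi(x)(1+O(\eta\Lambda))$. By \eqref{eq:feller},
\begin{equation}\label{eq:nosale}
\PP(Z_k<p)\ge\bar\Phi(x)\big(1-O(\eta\Lambda)\big).
\end{equation}
As $p=ma(1-O(\eta))$, it follows that
\begin{equation}\label{eq:priceloss}
ma-p\,\PP(Z_k\ge p)=x\sigma\sqrt m+p\,\PP(Z_k<p)\ge\big(1-O(\eta\Lambda)\big)L_m .
\end{equation}
All other prices earn at most $ma-L_m$. For $p<ma-2\sigma\sqrt{m\Lambda}$ this follows from \eqref{eq:Lm}. For $p>ma$, the bound $Z_k\le m(a+\eta)$ and \eqref{eq:nosale} with $x=0$ show that the revenue is at most $(\frac12+o(1))ma$. So every summand of \eqref{eq:central} is at least the right side of \eqref{eq:priceloss}. This proves \eqref{eq:avg} and Theorem~\ref{thm:maximin}. \qed

\section{Proof of the Minimax Gap Theorem}\label{sec:minimax}

\subsection{Nature's distribution}
Let $\ell=1/\Lambda$ and $q=(a-\ell)/(1-\ell)$. Let $F$ put mass $q$ on $1$ and mass $1-q$ on $\ell$, so that its mean is $a$. Under $F^m$ the number $N$ of coordinates equal to $1$ is binomial, with standard deviation $B=\sqrt{mq(1-q)}$.

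We first derive the two-point revenue bound \citep[cf.][]{CMPY18} in the form we need. Fix $A\in\cA_m$. Let $U_k$ be the average of $u$ over the types with $N=k$. For $k<m$, let $\zeta_k$ be the average of $z_i$ over these types and their low coordinates $i$. Raising a uniformly chosen low coordinate of a uniformly chosen type with $N=k$ gives a uniform type with $N=k+1$. So \eqref{eq:IC} gives $U_0\ge0$ and $U_{k+1}\ge U_k+(1-\ell)\zeta_k$. Therefore
\[
\E u\ge(1-\ell)\sum_{k<m}\zeta_k\PP(N>k),\qquad I\ge\ell\sum_{k<m}(1-\zeta_k)(m-k)\PP(N=k).
\]
By \eqref{eq:loss},
\begin{equation}\label{eq:twopoint}
ma-\OPT(F^m)\ge\sum_{k<m}\min\big\{(1-\ell)\PP(N>k),\ \ell(m-k)\PP(N=k)\big\}.
\end{equation}

Choose a constant $C\ge0$ with $\varphi(0)e^Cb/\sigma\ge2$, and let $x=\sqrt{\Lambda-2\log\Lambda-2C}$. The de Moivre--Laplace theorem gives $\PP(N=k)=(1+o(1))B^{-1}\varphi((k-mq)/B)$ uniformly for $|k-mq|\le B\sqrt\Lambda$. Hence, for $|k-mq|\le xB$,
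\[
\ell(m-k)\PP(N=k)\ge(1-o(1))\,\frac{mb}{\Lambda}\cdot\frac{\varphi(x)}{\sigma\sqrt m}=(1-o(1))\,\frac{\varphi(0)e^Cb}{\sigma}\ge1 .
\]
For these $k$ the minimum in \eqref{eq:twopoint} is its first entry. With $k_1=\lceil mq-xB\rceil$ and $k_2=\lfloor mq+xB\rfloor$,
\[
\sum_{k=k_1}^{k_2}\PP(N>k)=\E(N-k_1)^+-\E(N-k_2-1)^+\ge xB-1-\frac B{4x},
\]
where we used $(w-t)^+\le w^2/(4t)$ with $w=N-mq$ and $t=xB$. Finally,
\[
(1-\ell)B=\sqrt{m(a-\ell)b}=\sigma\sqrt m\,\big(1-O(1/\Lambda)\big),\qquad x=\sqrt\Lambda-\frac{\log\Lambda+O(1)}{\sqrt\Lambda}.
\]
Together with Lemma~\ref{lem:hide}, this gives
\begin{equation}\label{eq:minimaxupper}
\overline V_m\le\OPT(F^m)\le ma-\sigma\sqrt{m\Lambda}+\sigma\sqrt{m/\Lambda}\,\big(\log\Lambda+O(1)\big).
\end{equation}

\subsection{The informed seller's mechanism}
Let $y=\sqrt{\Lambda-2\log\Lambda+4\log\log\Lambda}$. We show that, uniformly over $\PP\in\cM_m$,
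\begin{equation}\label{eq:informed}
\OPT(\PP)\ge ma-\sigma y\sqrt m-O\big(\sqrt{m/\Lambda}\big).
\end{equation}
Put $Y_i=X_i\wedge1$ and $\varepsilon=m^{-1}\sum_i\E[Y_i(1-Y_i)]$, so that $\Var(\sum_iY_i)=m(\sigma^2-\varepsilon)$.

\medskip\noindent\textbf{Case 1: $\varepsilon\ge2\sigma^2(\log\Lambda)/\Lambda$.}
Apply Lemma~\ref{lem:tail} with $s^2=\sigma^2(1-2(\log\Lambda)/\Lambda)$ and $x=\sqrt\Lambda$. The bundle price $ma-\sigma\sqrt{m(\Lambda-2\log\Lambda)}$ is rejected with probability $O(\bar\Phi(\sqrt\Lambda))=O(1/\sqrt{m\Lambda})$. This proves \eqref{eq:informed}.

\medskip\noindent\textbf{Case 2: $\varepsilon<2\sigma^2(\log\Lambda)/\Lambda$.}
Let $\eta=1/\log\Lambda$ and $c=1-\eta$. Write $Y_i=cV_i+\eta W_i$, where
\[
V_i=\frac{Y_i\wedge c}c\in[0,1],\qquad W_i=\frac{(Y_i-c)^+}\eta\in[0,1].
\]
Let $V=\sum_iV_i$ and $W=\sum_iW_i$ have means $mv$ and $mw$, so that $cv+\eta w=a$. Checking $Y_i\le c$ and $Y_i>c$ separately shows that $0\le Y_i-W_i\le Y_i(1-Y_i)/\eta$. Since $\varepsilon/\eta=o(1)$, we get $w=a+o(1)$ and then $v=a+o(1)$. Put $s_V=\sqrt{v(1-v)}$ and $s_W=\sqrt{w(1-w)}$. Both tend to $\sigma$. By concavity of $t(1-t)$ and of its square root,
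\begin{equation}\label{eq:sd}
\Var(V)\le ms_V^2,\qquad\Var(W)\le ms_W^2,\qquad cs_V+\eta s_W\le\sigma .
\end{equation}

Define the positive numbers
\[
f=\eta\big(mw-s_W\sqrt{m\Lambda}\big),\qquad r=c\big(mv-ys_V\sqrt m\big).
\]
The buyer may take nothing and pay nothing, take any set $K$ at price $f+c|K|$, or take all goods at price $f+r$. He picks a best option, with ties broken toward the higher payment. This is a deterministic truthful mechanism.

Among the options of the second kind, $K=\{i:X_i\ge c\}$ is best; let $M$ be its size. Its utility is $\sum_i(X_i-c)^+-f\ge\eta W-f$. The utility of the third option exceeds this by $\sum_i(X_i\wedge c)-r=cV-r$. So if $\eta W\ge f$, the buyer pays at least $f+r$ when $cV\ge r$, and at least $f+cM$ otherwise. Since $M\le V$, in all cases
\begin{equation}\label{eq:payment}
\pi(X)\ge f+r-(f+r)\one\{\eta W<f\}-(r-cM)\one\{cV<r\}.
\end{equation}

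We estimate the terms in turn. By \eqref{eq:sd} and $\eta(\sqrt\Lambda-y)=O(1/\sqrt\Lambda)$,
\[
f+r=ma-\sqrt m\,\big(y(cs_V+\eta s_W)+\eta s_W(\sqrt\Lambda-y)\big)\ge ma-\sigma y\sqrt m-O\big(\sqrt{m/\Lambda}\big).
\]
Lemma~\ref{lem:tail} gives
\[
\PP(\eta W<f)=O\left(\frac1{\sqrt{m\Lambda}}\right),\qquad \PP(cV<r)=O(\bar\Phi(y))=O\left(\frac{\sqrt\Lambda}{\sqrt m\,\log^2\Lambda}\right).
\]
As $f+r\le m$, the first subtracted term in \eqref{eq:payment} has expectation $O(\sqrt{m/\Lambda})$. For the second, note that
\[
\E[r-cM]\le\E[cV-cM]=\sum_i\E\big[Y_i\one\{Y_i<c\}\big]\le\frac{m\varepsilon}\eta=O\left(\frac{m\log^2\Lambda}\Lambda\right).
\]
By Hoeffding's inequality, $r-cM\le m\varepsilon/\eta+m^{2/3}$ except with probability $e^{-2m^{1/3}}$, and always $r-cM\le m$. So the second term has expectation at most
\[
\big(m\varepsilon/\eta+m^{2/3}\big)\PP(cV<r)+me^{-2m^{1/3}}=O\big(\sqrt{m/\Lambda}\big).
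\]
This proves \eqref{eq:informed} in Case 2.

\medskip
Since $y=\sqrt\Lambda-(\log\Lambda-2\log\log\Lambda+o(1))/\sqrt\Lambda$, the bounds \eqref{eq:minimaxupper} and \eqref{eq:informed} give the expansion of $\overline V_m$. The formula for the gap follows from Theorem~\ref{thm:maximin} and \eqref{eq:Lm}. \qed

\section{Proof of the Random Bundling Theorem}\label{sec:random}
We first bound the full-information revenue and deduce part~(i). We then prove part~(ii) and Corollary~\ref{cor:ratio}.

\subsection{Bounding the full-information revenue}
Write $\bar S=(S/m)\wedge1$.

\begin{proposition}\label{prop:benchmark}
Let $X_1,\dots,X_m$ be independent with laws in $\cP(1,d)$, and put $\kappa=\min\{1,a/b\}$. Then
\begin{equation}\label{eq:bench1}
\OPT(\PP)\le m-\kappa\,\E(m-S)^++\sqrt m/a .
\end{equation}
If the $X_i$ are also identically distributed, then
\begin{equation}\label{eq:bench2}
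\OPT(\PP)\le m\,\E\max\{\bar S,b\}+3m^{2/3}.
\end{equation}
In particular, in either model $\OPT(\PP)/m\le\E h(\bar S)+O(m^{-1/3})$ uniformly over $\PP\in\cM_m$.
\end{proposition}

\begin{proof}[Proof of \eqref{eq:bench1}]
Fix $A\in\cA_m$ and let $g(v)=\sum_iv_i-u(v)$. By \eqref{eq:envelope}, $g$ is nondecreasing and $1$-Lipschitz in each coordinate. We abbreviate $g(X)$ and $u(X)$ to $g$ and $u$. From $m-S=(\E g-g)+\E u-u$ and $u\ge0$ we get
\begin{equation}\label{eq:b1}
\E(m-S)^+\le\E u+\E(\E g-g)^+ .
\end{equation}

Let $\tau=1/a$. For each $i$ write $g=g_i+r_i$, where $g_i=g(X_i\wedge\tau,X_{-i})$ and $r_i\ge0$. With $\nabla_iZ=\E[Z\mid X_1,\dots,X_i]-\E[Z\mid X_1,\dots,X_{i-1}]$,
\[
g-\E g=\sum_i\nabla_ig_i+\sum_i\nabla_ir_i .
\]
The $\nabla_ig_i$ are martingale differences, and $|\nabla_ig_i|\le\tau$ by independence. So the first sum has $L^2$ norm at most $\tau\sqrt m$. Also $-\nabla_ir_i\le\E[r_i\mid X_1,\dots,X_{i-1}]$. Hence
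\begin{equation}\label{eq:b2}
\E(\E g-g)^+\le\tau\sqrt m+\sum_i\E r_i .
\end{equation}

We claim that every nonincreasing $\psi:[0,\infty)\to[0,1]$ satisfies
\begin{equation}\label{eq:b3}
\int_\tau^\infty\psi(x)\PP(X_i>x)\,dx\le\frac ba\,\E[X_i\psi(X_i)].
\end{equation}
By integrating over level sets, it suffices to treat the indicator of $[0,s)$ or $[0,s]$, where $s\le\infty$. For $s\le\tau$ the left side vanishes. For $s>\tau$ put $q=\PP(X_i\ge s)$. Using $\int_1^\infty\PP(X_i>x)\,dx=b$ and $\tau-1=b/a$, we obtain
\[
\int_\tau^s\PP(X_i>x)\,dx\le b-(\tau-1)q=\frac ba(a-q)=\frac ba\,\E\big[(X_i\wedge1)\one\{X_i<s\}\big].
\]
This proves \eqref{eq:b3}.

Now condition on $X_{-i}$ and take $\psi=1-z_i(\cdot,X_{-i})$. By \eqref{eq:envelope}, the left side of \eqref{eq:b3} is $\E[r_i\mid X_{-i}]$. Thus $\sum_i\E r_i\le(b/a)I$. With \eqref{eq:b1} and \eqref{eq:b2} this gives $\kappa\,\E(m-S)^+\le\E u+I+\tau\sqrt m$, and \eqref{eq:loss} completes the proof.
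\end{proof}

\begin{proof}[Proof of \eqref{eq:bench2}]
Fix $A\in\cA_m$, and now let $\tau=m^{1/3}$ and $T=m^{-2/3}$. Put $\zeta_i=z_i(\tau,X_{-i})$ and $\zeta=\sum_i\zeta_i\in[0,m]$. By \eqref{eq:moments} and Markov's inequality, $\E[X_i\one\{X_i\le\tau\}]\ge a-1/\tau$. Since $z_i(X)\le\zeta_i$ when $X_i\le\tau$, and $\zeta_i$ is independent of $X_i$,
\begin{equation}\label{eq:waste}
I\ge a\,\E[m-\zeta]-m^{2/3}.
\end{equation}

To bound $\E u$ we tilt the distribution. For $t\ge0$ let $\chi(t)=-\log\E e^{-tX_1}$, and let $\E_t$ denote expectation under the density $e^{m\chi(t)-tS}$. Under $\E_t$ the $X_i$ are still i.i.d., and for $t>0$ they have all moments. The function $\chi'(t)=\E_tX_1$ is continuous and nonincreasing, with $\chi'(0)=1$. Let $\beta(t)=\E_t(X_1-\tau)^+$. Both $\beta(t)$ and $\E_tu$ are continuous at $0$ by dominated convergence, and for $t>0$,
\[
-\beta'(t)=\Cov_t\big((X_1-\tau)^+,X_1\big)\ge0,\qquad-\frac{d}{dt}\E_tu=\sum_i\Cov_t(u,X_i).
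\]
By \eqref{eq:envelope}, the function $x\mapsto u(x,X_{-i})-\zeta_i(x-\tau)^+$ is nondecreasing. Given $X_{-i}$, its value at $X_i$ therefore has nonnegative covariance with $X_i$. By independence, $\Cov_t(u,X_i)\ge-\beta'(t)\,\E_t\zeta_i$. Integrating over $(0,T]$ and using $\E_Tu\ge0$ gives
\begin{equation}\label{eq:tilt}
\E u\ge\E\left[\zeta\int_0^Te^{m\chi(t)-tS}\,(-\beta'(t))\,dt\right].
\end{equation}

Suppose $S<m$, and let $t^*$ be the largest $t\in[0,T]$ with $\chi'(t)\ge S/m$. Then $\chi'(t^*)=\max\{S/m,\chi'(T)\}$, and $m\chi(t)\ge tS$ for $t\le t^*$. So the inner integral in \eqref{eq:tilt} is at least $\beta(0)-\beta(t^*)$. Moreover,
\[
\chi'(t)-\beta(t)=\E_t[X_1\wedge\tau]\ge\E\big[(X_1\wedge\tau)e^{-tX_1}\big]\ge\E[X_1\wedge\tau]-\tau t=1-\beta(0)-\tau t .
\]
The inner integral is therefore at least
\[
1-\chi'(t^*)-\tau T=(1-\bar S)-\big(\chi'(T)-S/m\big)^+-\tau T .
\]
The right side is also a lower bound when $S\ge m$, since it is then negative. By concavity $T\chi'(T)\le\chi(T)$, so $w^+\le e^{Tw}/T$ yields
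\[
\E\big(m\chi'(T)-S\big)^+\le T^{-1}\,\E e^{m\chi(T)-TS}=m^{2/3}.
\]
As $\zeta\le m$ and $m\tau T=m^{2/3}$, we conclude that $\E u\ge\E[\zeta(1-\bar S)]-2m^{2/3}$. Adding \eqref{eq:waste},
\[
\E u+I\ge\E\big[\zeta(1-\bar S)+(m-\zeta)a\big]-3m^{2/3}\ge m\,\E\min\{1-\bar S,a\}-3m^{2/3}.
\]
By \eqref{eq:loss} this is \eqref{eq:bench2}.
\end{proof}

\subsection{Meeting a target by bundling}
We prove Theorem~\ref{thm:random}(i). The law of $\xi$ is well defined by \eqref{eq:Gamma}, and $\E[\xi\one\{\xi\le s\}]=G(h(s))$ for $s\in[a,1]$. Let $\varepsilon=m^{-1/3}$. If $S\ge(1-\varepsilon)ma$, the buyer's expected payment given $X$ is
\[
(1-\varepsilon)m\,G\left(h\Big(\frac S{(1-\varepsilon)m}\wedge1\Big)\right)\ge(1-\varepsilon)m\,G(h(\bar S)).
\]
Hoeffding's inequality for $\sum_i(X_i\wedge1)$ gives $\PP(S<(1-\varepsilon)ma)\le e^{-2a^2m^{1/3}}$. Hence, uniformly over $\PP\in\cM_m$,
\[
\frac{\REV(A_m,\PP)}m\ge\E G(h(\bar S))-o(1)\ge G\big(\E h(\bar S)\big)-o(1)\ge G\left(\frac{\OPT(\PP)}m\right)-o(1).
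\]
The second step is Jensen's inequality. The third uses Proposition~\ref{prop:benchmark} and the fact that $G$ is nondecreasing and uniformly continuous. \qed

\subsection{A constraint on all mechanisms}
Fix $\delta\in(0,1)$, with $D_\delta$ and $H$ as in \eqref{eq:ER}. In this subsection $F_0$ is the point mass at $a$, and
\[
F_1=(1-\delta)F_0+\delta D_\delta,\qquad F_\theta=(1-\theta)F_0+\theta F_1\quad(0\le\theta\le1).
\]
These laws live on $[0,H]$ and do not depend on $m$. By Lemma~\ref{lem:hide}, $F_1\in\cP(1,d)$. The mean of $F_\theta$ is $s=a+\theta b\in[a,1]$, and we use $s$ as the parameter. The next lemma shows that, along this family, any mechanism is constrained almost as if it sold one good of value $s$.

\begin{lemma}\label{lem:onedim}
Let $A\in\cA_m$ and $R(s)=\REV(A,F_\theta^m)/m$. For every $s_0\in[a,1]$,
\[
R(1)+\int_{s_0}^1\frac{R(s)}{s^2}\,ds+R(a)\left(\frac1a-\frac1{s_0}\right)\le1+\frac\delta a .
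\]
\end{lemma}
\begin{proof}
With expectations under $F_\theta^m$, let $U(s)=\E u(X)/m$, which is a polynomial in $s$. For fixed $s$ put
\[
\zeta(x)=\frac1m\sum_i\E z_i(x,X_{-i}),\qquad\bar\zeta=\frac1{\log H}\int_1^H\frac{\zeta(x)}x\,dx .
\]
The function $\zeta$ is nondecreasing with values in $[0,1]$, so $\bar\zeta\ge\zeta(a)$. Differentiate the product measure in $\theta$, and use \eqref{eq:envelope}, \eqref{eq:ER} and $\delta a\log H=b$. This gives
\[
b\,U'(s)=\delta\int_0^\infty\zeta(x)\big(D_\delta(X>x)-\one\{x<a\}\big)\,dx=\delta\left(a\int_a^1\zeta-b\int_0^a\zeta\right)+b\bar\zeta\ge b\bar\zeta,
\]
because $\int_a^1\zeta\ge b\,\zeta(a)$ and $\int_0^a\zeta\le a\,\zeta(a)$.

The law $D_\delta$ has mass $b$ at $0$, density $a/x^2$ on $(1,H)$, and mass $a/H$ at $H$. By independence, the expected allocated value per good is
\[
R(s)+U(s)=\int x\,\zeta(x)\,F_\theta(dx)=(1-\theta\delta)a\zeta(a)+\theta b\bar\zeta+\theta\delta a\zeta(H)\le s\bar\zeta+\delta\le sU'(s)+\delta .
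\]
Thus $(U(s)/s)'\ge(R(s)-\delta)/s^2$. Integrating, and using $R(1)+U(1)\le1$, we obtain
\[
R(1)+\int_{s_0}^1\frac{R(s)}{s^2}\,ds+\frac{U(s_0)}{s_0}\le1+\frac\delta a .
\]
Finally, apply \eqref{eq:IC} with $v=(a,\dots,a)$ and $w=X$. This gives
\[
U(s_0)\ge(s_0-a)\,\frac1m\sum_iz_i(v)\ge(s_0-a)\,\frac{R(a)}a ,
\]
which completes the proof.
\end{proof}

For $\theta<1$ the law $F_\theta$ is not in $\cP(1,d)$, so we restore its mean with a distant atom. For large $y$, let $M_y$ put mass $b/(y-1)$ on $y$, mass $b^2/(a(y-1))$ on $0$, and the rest on $a$. It satisfies \eqref{eq:moments}. For $\theta_1,\dots,\theta_m\in[0,1]$, define
\[
\PP_y=\prod_{i=1}^m\big((1-\theta_i)M_y+\theta_iF_1\big).
\]
Each factor lies in the convex set $\cP(1,d)$.

\begin{lemma}\label{lem:far}
For fixed $m$, $\theta_1,\dots,\theta_m$ and $A\in\cA_m$, we have $\lim_{y\to\infty}\REV(A,\PP_y)=\REV(A,\prod_iF_{\theta_i})$.
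\end{lemma}
\begin{proof}
All limits here are for $y\to\infty$ with everything else fixed. The laws $\PP_y$ converge in total variation to $\prod_iF_{\theta_i}$, and $\pi\le mH$ on $[0,H]^m$. So the revenue from $[0,H]^m$ converges to the claimed limit. Types with at least two coordinates equal to $y$ have probability $O(y^{-2})$ and pay at most $my$, so their contribution vanishes.

The types whose only coordinate equal to $y$ is the $i$th contribute at most
\[
\frac b{y-1}\int\pi(y,v_{-i})\,\nu(dv_{-i}).
\]
Here $\nu$ is the $(m-1)$-fold product of the sum of $F_0$, $F_1$ and a unit mass at $0$, a finite measure that does not depend on $y$. By \eqref{eq:envelope},
\[
\frac{\pi(y,v_{-i})}y\le z_i(y,v_{-i})-\frac1y\int_0^yz_i(x,v_{-i})\,dx+\frac{mH}y .
\]
The right side is bounded, and it tends to $0$ because $z_i(\cdot,v_{-i})$ is bounded and monotone. Dominated convergence completes the proof.
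\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(ii)]
Suppose that the limit superior in (ii) is nonnegative. Along a subsequence there are then $A_m\in\cA_m$ and $e_m\to0$ with
\begin{equation}\label{eq:hyp}
\frac{\REV(A_m,\PP)}m\ge G\left(\frac{\OPT(\PP)}m\right)-e_m\qquad\text{for all }\PP\in\cM_m .
\end{equation}
We show that $\Gamma(G)\le1$. Fix $\delta$ and let $R_m(s)=\REV(A_m,F_\theta^m)/m\ge0$. Limits in $m$ are taken along the subsequence.

First let all $\theta_i$ equal $\theta$, so that $\PP_y\in\cM_m$ in both models. Lemma~\ref{lem:far}, applied to bundling mechanisms, gives
\[
\liminf_{y\to\infty}\frac{\OPT(\PP_y)}m\ge\sup_p\frac{\BUND(p,F_\theta^m)}m,
\]
and the right side tends to $s$ by the law of large numbers. If $\theta=0$, selling each good at price $y$ also gives $\OPT(\PP_y)\ge mb$. Insert $\PP_y$ in \eqref{eq:hyp}, let $y\to\infty$ using Lemma~\ref{lem:far}, and then let $m\to\infty$. We find
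\begin{equation}\label{eq:Rlower}
\liminf_mR_m(s)\ge G(s)\quad(a\le s\le1),\qquad\liminf_mR_m(a)\ge G(b).
\end{equation}
If $d\le1$, apply Lemma~\ref{lem:onedim} with $s_0=a$. If $d>1$ and the model is i.i.d., apply it with $s_0=b$. In both cases, \eqref{eq:Rlower} and Fatou's lemma give $\Gamma(G)\le1+\delta/a$.

It remains to treat the independent model with $d>1$. Let $\omega(n)$ be the optimal bundling revenue from $n$ independent goods of law $F_1$, with $\omega(0)=0$. Then $\omega(n)/n\to1$. For a set $K$ of goods take $\theta_i=\one\{i\in K\}$. Bundling the goods in $K$ and selling every other good at price $y$ shows that $\OPT(\PP_y)\ge\omega(|K|)+(m-|K|)b$. By \eqref{eq:hyp} and Lemma~\ref{lem:far},
\[
\frac1m\REV\Big(A_m,\prod_iF_{\theta_i}\Big)\ge G\left(\frac{\omega(|K|)+(m-|K|)b}m\right)-e_m .
\]
Average this over a random set $K$ that contains each good independently with probability $\theta$. The left side becomes $R_m(s)$. By the law of large numbers, the right side tends to $G(\theta+(1-\theta)b)$. Since $1-s=(1-\theta)b$, we have $\theta+(1-\theta)b=1-(a/b)(1-s)=h(s)$. Lemma~\ref{lem:onedim} with $s_0=a$ and Fatou's lemma again give $\Gamma(G)\le1+\delta/a$.

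Since $\delta$ was arbitrary, $\Gamma(G)\le1$ in all cases.
\end{proof}

\subsection{Competitive ratio and absolute regret}
\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
By \eqref{eq:Gamma}, $\gamma=h(a)/a+j$, where $h(a)=\max\{a,b\}$ and $j=\int_a^1h'(s)s^{-1}\,ds$. In the three cases of the definition of $h$, the number $j$ equals
\[
\log(1+b/a),\qquad(a/b)\log(1+b/a),\qquad\log(1+a/b).
\]
From $\log(1+t)<t$ for $t>0$ we get $0<j<1$ and $1<\gamma<1+b/a=1/a$ in each case. This gives $1/\gamma>a$ and $a(\gamma-1)<b$, which are the two strict inequalities.

The target $cx$ has $\Gamma=c\gamma$. Take $c=1/\gamma$ in Theorem~\ref{thm:random}(i). Since $\OPT(\PP)/m\ge a-o(1)$ uniformly by Theorem~\ref{thm:maximin}, random bundling has ratio at least $1/\gamma-o(1)$. For $c>1/\gamma$, part~(ii) shows that no mechanism has ratio at least $c$ once $m$ is large.

For $0\le\rho\le h(a)$, the target $(x-\rho)^+$ has $\Gamma=\gamma-\rho/a$. This equals $1$ at $\rho^*=a(\gamma-1)=h(a)-a(1-j)$, which lies in $(0,h(a))$. Part~(i) gives regret at most $\rho^*+o(1)$ per good. Because revenue is nonnegative, a mechanism with regret at most $\rho$ per good satisfies $\Delta_m(A,(x-\rho)^+)\ge0$. For $\rho<\rho^*$, part~(ii) excludes this once $m$ is large.

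Finally, the three optimal targets $a$, $x/\gamma$ and $(x-\rho^*)^+$ all have $\Gamma=1$. On $[h(a),1]$ they are affine with distinct slopes. By the first formula in \eqref{eq:Gamma}, the maximum of any two has $\Gamma>1$. A sequence attaining two optimal limits would satisfy $\liminf_m\Delta_m\ge0$ for that maximum, contradicting part~(ii).
\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}
For many independent goods with a common mean and MAD, a deterministic bundle price maximizes worst-case revenue up to $O(m^{1/4}\log^{3/2}m)$. Knowing the distribution is worth more than any refinement of the mechanism: it raises the worst-case revenue by about $\sigma\sqrt{m/\log m}\,\log\log m$. For the competitive ratio and absolute regret, the grand bundle is still asymptotically optimal, provided its price is random.

Several questions remain. We prove the minimax gap only for sufficiently large $m$, and do not know whether it is positive for every $m\ge2$. We do not claim that the exponent $1/4$ in Theorem~\ref{thm:maximin} is best possible. For the ratio and the regret we have found the limits but not the sharp rates of convergence. It would also be interesting to extend Theorem~\ref{thm:random} to goods with different means and MADs.

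\end{document}
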